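\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Backpropagation without Presentations: Distribution-Valued Primitives and a Weighted Bronshtein Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

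\begin{document}
\maketitle

\begin{abstract}
We study reverse-mode automatic differentiation for primitives that take real parameters and return a finitely supported distribution on $\R^d$ whose atoms and weights need not be differentiable. The spectrum of a symmetric matrix is an example. In the CHAD semantics of Simm, Lucatelli Nunes and V\'ak\'ar, such a primitive has a correct reverse rule exactly when the expectation of every differentiable function is differentiable. The rule is unique, and CHAD remains correct for real-input, real-output programs that use it.

The main result measures how much regularity such a primitive can destroy. Suppose that its supports and its number of atoms are locally bounded and that its moments are $C^\infty$. Then the expectation of a $C^\sigma$ function is $C^s$ for every $s<\sigma$, however the atoms collide and the weights vanish. In particular, such a family of probability distributions is locally H\"older of every exponent below one in the $1$-Wasserstein distance. This is a weighted counterpart of Bronshtein's theorem on the roots of hyperbolic polynomials.

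The loss cannot be removed: with two atoms, a $C^1$ loss function can have an expectation with unbounded gradient. With unboundedly many atoms, the same can happen to a $C^L$ function for any finite $L$.
\end{abstract}

\section{Introduction}

A probabilistic program can describe a parameterised distribution in two ways. It can present the distribution, by listing atoms and log-weights as functions of the parameter. It can also specify the distribution indirectly, through the expectations that it assigns to test functions.

Combinatory Homomorphic Automatic Differentiation (CHAD) derives reverse-mode automatic differentiation (AD) from a denotational semantics \citep{VS22,LV23}. \citet{SLV26} extend it to the monad $M$ of finite atomic distributions (FADs). They obtain $M$ as the middle term of a factorisation
\[
\text{lists of atoms and log-weights}\;\longrightarrow\;M\;\longrightarrow\;\text{functionals on test functions},
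\]
so both descriptions are present in their construction. Their correctness proof uses the first one: the logical relation accepts a family of FADs when it has a presentation by differentiable atoms and log-weights.

This paper asks what remains true if we only have the second description. Suppose that a family of FADs has well-behaved expectations, but possibly no differentiable presentation. Can we backpropagate through it, and how regular is the resulting gradient?

\subsection{Motivating example: the spectrum as a distribution}
\label{sec:example}

Let $A$ be a real symmetric $N\times N$ matrix with eigenvalues $\lambda$, multiplicities $m_\lambda$ and eigenprojections $\Pi_\lambda$. Let $u\in\R^N$. Consider the two primitives
\[
\mathbf{eig}(A)=\sum_\lambda m_\lambda\,\delta_\lambda,
\qquad
\mathbf{spec}(A,u)=\sum_\lambda |\Pi_\lambda u|^2\,\delta_\lambda .
\]
Their moments are the polynomials $\operatorname{tr}A^l$ and $u^{\mathsf T}A^lu$. Their atoms are much less regular. For $\theta\in\R^2$ we have
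\begin{equation}\label{eq:cone}
A(\theta)=\begin{pmatrix}\theta_1&\theta_2\\ \theta_2&-\theta_1\end{pmatrix},
\qquad
\mathbf{eig}(A(\theta))=\delta_{|\theta|}+\delta_{-|\theta|}.
\end{equation}
An atom $z(\theta)$ in a presentation of this family near $0$ would satisfy $z(\theta)^2=|\theta|^2$. If $z$ were differentiable at $0$, its derivative would be a linear form with square $|\theta|^2$, which is impossible. Thus $\mathbf{eig}$ lies outside the existing correctness theorem. We return to it in Section~\ref{sec:return}.

\subsection{Contributions and Outline}

First, we characterise the families $\R^n\to M\R^d$ that have a correct reverse rule in the lifted FAD monad (Theorem~\ref{th:rule}). They are exactly those for which every differentiable test function has a differentiable expectation. No new cotangent space is needed, and the rule is unique.

Second, we prove the main theorem (Theorem~\ref{th:main}). If the moments are $C^\infty$, and the supports and the number of atoms are locally bounded, then taking expectations maps $C^\sigma$ to $C^s$ for all $s<\sigma$. The weights may tend to zero and the atoms may collide. For probability distributions with $N$ atoms on the line, the moment comparison theorem of \citet{WY20} gives H\"older continuity in Wasserstein distance with exponent $1/(2N-1)$. We obtain every exponent below one, in every dimension.

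Third, we show that the theorem is sharp (Propositions~\ref{pr:two} and~\ref{pr:many}). For unit weights, the theorem of \citet{Br79} gives Lipschitz continuity. Its weighted version is false, already for two atoms. It becomes true again when the nonzero weights are bounded below (Proposition~\ref{pr:below}).

Finally, we pass from single expectations to programs (Theorem~\ref{th:correct}). A logical relation defined by test functions shows that CHAD is correct for the extended language, including nested expectations and nested monadic types. The same relation carries the regularity results over to whole programs.

\section{Distribution-Valued Primitives}

\subsection{The FAD monad on $\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})$}
\label{sec:recall}

For a set $X$, let $MX$ be the set of finitely supported functions $w:X\to[0,\infty)$. We write $\pair{w,f}=\sum_x w(x)f(x)$. Throughout, \emph{differentiable} means Fr\'echet differentiable at every point, with no continuity assumed of the derivative.

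An object of $\F=\mathsf{Fam}(\mathbf{Vect}^{\mathrm{op}})$ is a set $X$ with a real vector space $A(x)$ of cotangents over each point. A morphism $(X,A)\to(Y,B)$ is a function $f$ together with linear maps $B(f(x))\to A(x)$. Write $T^*\R^k$ for $\R^k$ with constant fibre $\R^k$. For a differentiable map $\varphi$, write $T^*\varphi$ for $\varphi$ together with its transposed derivative.

We use the following facts from \citet[Sections~2.3 and~2.4]{SLV26}. The monad $M$ lifts to a strong monad on $\F$, with
\[
M^\F(X,A)=\Bigl(MX,\ w\mapsto\bigoplus_{x\in\supp w}(A(x)\oplus\R)\Bigr).
\]
The two summands at $x$ are cotangents for the atom and for its log-weight. The constructor $\mathbf{categorical}$ also lifts, and expectation lifts to an algebra $\mathbf E:M^\F T^*\R\to T^*\R$.

For a morphism $g:\Gamma\times X\to T^*\R$, put
\[
\Ex(g)=\mathbf E\circ M^\F g\circ\mathrm{st}:\ \Gamma\times M^\F X\to T^*\R ,
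\]
where $\mathrm{st}$ is the strength. Its underlying function is $(\gamma,w)\mapsto\pair{w,g(\gamma,-)}$. Let $(\nabla_\Gamma g,\nabla_Xg)$ be the image of $1$ under the fibre map of $g$. Then the fibre map of $\Ex(g)$ at $(\gamma,w)$ sends $1$ to
\begin{equation}\label{eq:Ex}
\Bigl(\sum_x w(x)\nabla_\Gamma g(\gamma,x),\ \
\bigl(w(x)\nabla_Xg(\gamma,x),\ w(x)g(\gamma,x)\bigr)_{x\in\supp w}\Bigr).
\end{equation}

\subsection{Reverse rules from positivity}

\begin{definition}
A \emph{family} is a function $\mu:\R^n\to M\R^d$, written $\theta\mapsto\mu_\theta$. Its \emph{moments} are the functions $\theta\mapsto\pair{\mu_\theta,x^\alpha}$. It is \emph{locally bounded} if the supports stay in a bounded set while $\theta$ does. It is \emph{moment-smooth} if it is locally bounded and all its moments are $C^\infty$.

A \emph{reverse rule} for $\mu$ is a morphism $\hat\mu=(\mu,\nabla\mu):T^*\R^n\to M^\F T^*\R^d$. It is \emph{correct} if, for every $j\ge0$ and every differentiable $f:\R^j\times\R^d\to\R$, the function
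\[
f^\mu(a,\theta)=\pair{\mu_\theta,f(a,-)}
\]
is differentiable and $\Ex(T^*f)\circ(\id\times\hat\mu)=T^*f^\mu$.
\end{definition}

For a finite set $Z\subset\R^d$, put $\mathsf d_Z(x)=\min\{1,\dist(x,Z)\}$, with $\mathsf d_\emptyset=1$.

\begin{theorem}[Existence and uniqueness of reverse rules]\label{th:rule}
For a family $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] The function $\theta\mapsto\pair{\mu_\theta,f}$ is differentiable for every differentiable $f:\R^d\to\R$.
\item[(b)] The family is locally bounded, its moments are differentiable, and for every $\theta_0$ we have $\pair{\mu_\theta,\mathsf d_Z}=O(|\theta-\theta_0|)$ as $\theta\to\theta_0$, where $Z=\supp\mu_{\theta_0}$.
\item[(c)] The family has a correct reverse rule.
\end{enumerate}
These conditions hold for every locally bounded family with $C^2$ moments. The correct rule is unique, and is given by
\begin{equation}\label{eq:rule}
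(\nabla\mu)_{\theta_0}\bigl((v_z,s_z)_{z\in Z}\bigr)=\nabla_\theta\pair{\mu_\theta,p}\big|_{\theta=\theta_0},
\end{equation}
where $p$ is any polynomial with $\mu_{\theta_0}(z)\nabla p(z)=v_z$ and $\mu_{\theta_0}(z)p(z)=s_z$ for all $z\in Z$.
\end{theorem}

\begin{proof}
Fix $\theta_0$, and write $h=|\theta-\theta_0|$ and $Q(x)=\prod_{z\in Z}|x-z|^2$. A derivative vanishes at a minimum. Therefore, whenever the expectation of $\psi$ is differentiable at $\theta_0$,
\begin{equation}\label{eq:fermat}
\psi\ge0\ \text{ and }\ \psi|_Z=0\quad\Longrightarrow\quad\pair{\mu_\theta,\psi}=o(h).
\end{equation}

Assume (a). If $\mu$ were not locally bounded, there would be a bounded sequence $\theta_i$ and distinct atoms $x_i\in\supp\mu_{\theta_i}$ tending to infinity. A smooth $f\ge0$ with $\mu_{\theta_i}(x_i)f(x_i)\ge i$ would then have a discontinuous expectation.

Suppose that the estimate in (b) fails. Choose $\theta_i\to\theta_0$ with $\pair{\mu_{\theta_i},\mathsf d_Z}\ge2^{i+1}|\theta_i-\theta_0|>0$. Choose $\varepsilon_i>0$ such that $(\mathsf d_Z-\varepsilon_i)_+\ge\mathsf d_Z/2$ on the finite set $\supp\mu_{\theta_i}$. The function
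\[
\varphi=\sum_{i\ge1}2^{-i}(\mathsf d_Z-\varepsilon_i)_+
\]
is continuous, and is $o(\mathsf d_Z)$ at $Z$. A partition of unity gives a smooth $\psi$ on $\R^d\setminus Z$ with $\varphi\le\psi\le\varphi+Q$. Extended by zero, $\psi$ is differentiable on $\R^d$. But $\pair{\mu_{\theta_i},\psi}\ge|\theta_i-\theta_0|$, contrary to \eqref{eq:fermat}. Hence (b) holds.

Assume (b), and let the compact set $K$ contain the supports near $\theta_0$. Let $\rho(a,x)$ be differentiable, with zero value and derivative at $(a_0,z)$ for all $z\in Z$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for $x\in K$ and $a$ near $a_0$,
\[
|\rho(a,x)|\le\varepsilon\bigl(|a-a_0|+\mathsf d_Z(x)\bigr)+C_\varepsilon Q(x).
\]
Indeed, the first term suffices near $Z$, and $Q$ is bounded below on the rest of $K$. By (b) and by \eqref{eq:fermat} for $Q$, we get
\begin{equation}\label{eq:remainder}
\pair{\mu_\theta,|\rho(a,-)|}=o(|a-a_0|+h).
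\end{equation}
In particular, \eqref{eq:rule} does not depend on the choice of $p$, and it defines a linear map.

Given a differentiable $f$, choose a polynomial $p(a,x)$ with the same value and derivative as $f$ at each $(a_0,z)$. The function $p^\mu$ is differentiable. By \eqref{eq:remainder}, $f^\mu$ is differentiable at $(a_0,\theta_0)$, with the same derivative as $p^\mu$. By \eqref{eq:Ex} and \eqref{eq:rule}, this derivative is the one computed by $\Ex(T^*f)\circ(\id\times\hat\mu)$. Hence (c) holds.

Taking $j=0$ shows that (c) implies (a). Applying correctness to polynomials forces \eqref{eq:rule}, which gives uniqueness.

Finally, suppose that $\mu$ is locally bounded with $C^2$ moments. Then $\pair{\mu_\theta,Q}=O(h^2)$, and $\mathsf d_Z^2\le CQ$ on $K$. The Cauchy--Schwarz inequality gives (b).
\end{proof}

Nonnegativity of the weights is essential here. The signed family $\delta_0+\theta\delta_1$ has smooth moments, but its derivative at $\theta=0$ involves a point outside its support.

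\section{Regularity of Expectations}

Theorem~\ref{th:rule} treats one parameter value at a time. It does not say whether the gradient is even locally bounded. Near a collision, the interpolating polynomial in \eqref{eq:rule} can have very large coefficients, so boundedness requires cancellation between the contributions of different atoms.

For a non-integer $s>0$, we write $C^s$ for the functions whose derivatives of order $\lfloor s\rfloor$ are locally H\"older of exponent $s-\lfloor s\rfloor$. We write $\|\cdot\|_{C^s(U)}$ for the usual H\"older norm on $U$.

\begin{theorem}[Main theorem]\label{th:main}
Let $\mu:\R^n\to M\R^d$ be moment-smooth, and suppose that $|\supp\mu_\theta|$ is locally bounded in $\theta$. Let $0<s<\sigma$ be non-integers and let $U\subset\R^n$ be a ball. Then there is a constant $C$ such that, for all $f$,
\[
\bigl\|\theta\mapsto\pair{\mu_\theta,f}\bigr\|_{C^s(U)}\le C\,\|f\|_{C^\sigma(\R^d)}.
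\]
\end{theorem}

We reduce to curves and keep the estimates uniform. A \emph{bounded class} is a set of curves $\mu:[-1,1]\to M([-R,R]^d)$, with at most $N$ atoms at each time and with $C^\infty$ moments, such that
\[
\sup_\mu\sup_t|\partial_t^j\pair{\mu_t,x^\alpha}|<\infty\qquad\text{for all $j$ and $\alpha$}.
\]
Here $R\ge1$ and $N$ are fixed for the class.

\subsection{Classical ingredients}

A monic real polynomial is \emph{hyperbolic} if all its roots are real. We use four known facts.

\begin{enumerate}
\item[(F1)] \emph{Interpolation} \citep[Lemma~3.6]{PR15}. On an interval $J$ of length $\ell$, and for $0\le j<L$,
\[
\sup_J|g^{(j)}|\le C_L\bigl(\ell^{-j}\sup_J|g|+\ell^{L-j}\sup_J|g^{(L)}|\bigr).
\]
\item[(F2)] \emph{Bronshtein's theorem} \citep{Br79}, with the bounds of \citet[Theorem~2.1]{PR15}. Let $P_u$, for $|u|\le1$, be hyperbolic of degree $m$, with coefficients of $C^m$ norm at most $H$. Then its increasingly ordered roots are Lipschitz on $|u|\le1/2$, with a constant depending only on $m$ and $H$.
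\item[(F3)] \emph{Separation of roots} \citep{Nu68,Wa86}. There are $c_1,c_2>0$, depending only on $m$, with the following property. If $P$ is hyperbolic of degree $m$ and $r>0$, then $(1+r\partial_x)^{m-1}P$ is hyperbolic. Its roots are at least $c_1r$ apart, and its $i$-th root is within $c_2r$ of the $i$-th root of $P$.
\item[(F4)] \emph{Finite differences} \citep[Sections~2.5.7 and~2.5.12]{Tr83}. Let $s>0$ be a non-integer and $k>s$ an integer. For continuous $g$ on $\R^n$,
\[
\|g\|_{C^s(\R^n)}\le C\Bigl(\sup|g|+\sup_{h\ne0}|h|^{-s}\sup|\Delta_h^kg|\Bigr),
\]
where $\Delta_hg=g(\cdot+h)-g$.
\end{enumerate}

\subsection{Confinement of mass}

An atom of small weight can move very fast, so no Lipschitz estimate holds for individual atoms. The next lemma is the substitute. During a time $r$, all but a very small amount of mass stays within distance almost $r$ of $N$ fixed points.

\begin{lemma}[Confinement]\label{lem:confine}
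Fix a bounded class with $d=1$, and numbers $0<\gamma<1$ and $A>0$. For all sufficiently small $r$ and every $\mu$ in the class, there is a set $Z\subset\R$ of at most $N$ points such that
\[
\mu_t\{x:\dist(x,Z)>r^\gamma\}\le r^A\qquad\text{whenever }|t|\le r.
\]
\end{lemma}

\begin{proof}
Suppose otherwise, and take a sequence of counterexamples $(\mu,r)$ with $r\to0$. The objects below vary along this sequence. The constants in $O(\cdot)$ do not, and all estimates on an interval are uniform on it.

Call a quantity \emph{negligible} if it is $O(r^k)$ for every $k$. Call it \emph{tame} if it is $O(r^{-\eta})$ for every $\eta>0$. Finite sums and products of tame quantities are tame. Put
\[
\varepsilon=(1-\gamma)/2,\qquad\rho=r^\varepsilon,\qquad I=[-\rho,\rho].
\]
We will construct a curve of hyperbolic polynomials whose roots follow the mass during $I$, and apply (F2) to it.

\smallskip\noindent\emph{Step 1: the effective number of atoms.}
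For a finite set $S\subset\supp\mu_t$, define
\[
P_S(x)=\prod_{y\in S}(x-y),\qquad
V_S=\prod_{\substack{y,y'\in S\\y<y'}}(y'-y),\qquad
\pi_t(S)=V_S^2\prod_{y\in S}\mu_t(y).
\]
Let $D_j(t)=\sum_{|S|=j}\pi_t(S)$. Since $D_{N+1}=0$, there is a least $m\ge0$ such that $D_{m+1}$ is negligible on $I$, and $m\le N$.

If $m=0$, the total mass $D_1$ is negligible, and $Z=\emptyset$ gives a contradiction. Otherwise $q:=D_m$ is not negligible. After passing to a subsequence, there are a constant $a\ge1$ and times $t_*\in I$ with
\[
q(t_*)\ge r^a.
\]

From now on, $S$ and $S'$ denote $m$-element sets. We identify a monic polynomial of degree $m$ with its coefficient vector in $\R^m$, and use the Euclidean norm. For a fixed polynomial function $\Phi$ on $\R^m$, put
\[
H_\Phi(t)=\sum_S\pi_t(S)\Phi(P_S).
\]
This is the integral of a fixed polynomial against $\mu_t^{\otimes m}$, so it is a fixed polynomial in the moments of $\mu_t$. Hence each derivative of $H_\Phi$ is $O(1)$. In particular, this holds for $q=H_1$.

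For an atom $x\notin S$ we have $\pi_t(S)\mu_t(x)P_S(x)^2=\pi_t(S\cup\{x\})$. Summing over $x$ gives
\begin{equation}\label{eq:next}
\pi_t(S)\pair{\mu_t,P_S^2}\le D_{m+1}(t).
\end{equation}
The polynomial $P_S-P_{S'}$ has degree less than $m$ and agrees with $P_S$ on $S'$. Lagrange interpolation therefore gives $V_{S'}\|P_S-P_{S'}\|\le C\sum_{y\in S'}|P_S(y)|$. Since the weights are bounded, it follows that $\pi_t(S')\|P_S-P_{S'}\|^2\le C\pair{\mu_t,P_S^2}$. Thus, by \eqref{eq:next},
\begin{equation}\label{eq:variance}
\pi_t(S)\pi_t(S')\|P_S-P_{S'}\|^2\quad\text{is negligible on }I.
\end{equation}

\smallskip\noindent\emph{Step 2: the mean polynomial has tame derivatives.}
Since $q'=O(1)$, we have $q\ge r^a/2$ on an interval $J\subset I$ of length $r^{a+1}$ containing $t_*$. On $J$, define
\[
\bar P_t=q(t)^{-1}\sum_S\pi_t(S)P_S,\qquad
e_\Phi(t)=H_\Phi(t)-q(t)\Phi(\bar P_t).
\]
The polynomials $P_S$ and $\bar P_t$ lie in a fixed bounded set. By \eqref{eq:variance} and Jensen's inequality, $\sum_S\pi_t(S)\|P_S-\bar P_t\|^2$ is negligible on $J$. Hence so is $e_\Phi$.

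For each $j$ there is a constant $\kappa$ with $e_\Phi^{(j+1)}=O(r^{-\kappa})$ on $J$, because only powers of $q$ occur in denominators. Apply (F1) on a subinterval of length $r^b$ containing $t_*$, where $b\ge a+1$ is arbitrary. We obtain $e_\Phi^{(j)}(t_*)=O(r^{b-\kappa})$. Consequently,
\begin{equation}\label{eq:jets}
\text{every derivative of $e_\Phi$ at $t_*$ is negligible.}
\end{equation}

Let $y(t)$ be one coefficient of $\bar P_t$, with Taylor series $\sum_jy_j(t-t_*)^j$. By \eqref{eq:jets}, for every $k\ge0$, each Taylor coefficient of $qy^k$ at $t_*$ is $O(1)$. We claim that every $y_j$ is tame.

The coefficient $y_0$ is bounded. Suppose that $y_0,\dots,y_{j-1}$ are tame, and put $y_{<j}=\sum_{i<j}y_i(t-t_*)^i$. By the binomial theorem, $q\,(y-y_{<j})^k$ has tame Taylor coefficients. Its coefficient of $(t-t_*)^{jk}$ is $q(t_*)y_j^k$. Hence
\[
|y_j|^k=O(r^{-a-1})\qquad\text{for every }k,
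\]
which proves the claim.

\smallskip\noindent\emph{Step 3: extension to all of $I$.}
Choose constants, in this order, with $L$ and $K$ integers:
\[
B=A+2N+a+3,\qquad\varepsilon L>a,\qquad2\varepsilon K\ge a+BL+2B+1.
\]
Let $T_t$ be the Taylor polynomial of $t\mapsto\bar P_t$ at $t_*$ of degree less than $K$. It is monic of degree $m$ in $x$, and its derivatives in $t$ are tame on $I$. Put
\[
G(t)=\sum_S\pi_t(S)\|P_S-T_t\|^2 .
\]
Expanding the square writes $G$ as a combination of finitely many $H_\Phi$, with coefficients that are polynomials in $t$ with tame coefficients. Thus the derivatives of $G$ are tame on $I$.

On $J$, the difference $G-q\|\bar P-T\|^2$ is the same combination of the $e_\Phi$. Moreover, $q\|\bar P-T\|^2$ vanishes to order $2K$ at $t_*$. By \eqref{eq:jets} and Taylor's theorem,
\begin{equation}\label{eq:G}
G=O(r^{-1}\rho^{2K})=O(r^{a+BL+2B})\quad\text{on }I.
\end{equation}

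Now take any $t\in I$. Expand $q(t_*)$ about $t$, with remainder $O(\rho^L)=o(r^a)$. This shows that $|q^{(j)}(t)|\ge cr^a$ for some $j<L$, where $c>0$ is a constant. Apply (F1) on a subinterval of $I$ of length $r^B$ containing $t$. Since $B>a$, this subinterval contains a time $t'$ with $q(t')\ge c'r^{a+BL}$.

There are at most $2^N$ sets $S$, so one of them satisfies $\pi_{t'}(S)\ge c''r^{a+BL}$. For this set, \eqref{eq:G} gives $\|P_S-T_{t'}\|=O(r^B)$, and \eqref{eq:next} shows that $\pair{\mu_{t'},P_S^2}$ is negligible. Keep $S$ fixed and move from $t'$ to $t$. We conclude that every $t\in I$ has an $m$-element set $S(t)\subset[-R,R]$ with
\begin{equation}\label{eq:track}
\|P_{S(t)}-T_t\|=O(r^{B-1}),\qquad\pair{\mu_t,P_{S(t)}^2}=O(r^B).
\end{equation}

\smallskip\noindent\emph{Step 4: hyperbolicity.}
Put $\mathcal N=(1+r\partial_x)^{m-1}$. By (F3), the intervals of radius $c_1r/3$ about the roots of $\mathcal NP_{S(t)}$ are disjoint. At the two ends of each interval, this polynomial has opposite signs and absolute value at least $(c_1r/3)^m$.

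Since $B-1>m$, equation \eqref{eq:track} shows that $\mathcal NT_t$ has a root in each of these $m$ intervals. So $\mathcal NT_t$ is hyperbolic for all $t\in I$, and every point of $S(t)$ is within $O(r)$ of one of its roots.

The coefficients of $u\mapsto\mathcal NT_{\rho u}$, for $|u|\le1$, are bounded by \eqref{eq:track}. Their derivatives in $u$ are bounded too, since each is a tame quantity times a positive power of $\rho$. Let $Z$ be the set of roots of $\mathcal NT_0$. By (F2), for $|t|\le r$, the set $S(t)$ lies within distance $O(r/\rho)=o(r^\gamma)$ of $Z$.

For small $r$, the inequality $\dist(x,Z)>r^\gamma$ therefore implies $P_{S(t)}(x)^2\ge r^{2m}$. By \eqref{eq:track}, the set of such $x$ has $\mu_t$-mass $O(r^{B-2m})=o(r^A)$. This contradicts the choice of the sequence.
\end{proof}

\subsection{From confinement to regularity}

Near a bounded number of points, a H\"older function is well approximated by a polynomial of bounded degree.

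\begin{lemma}[Local approximation; see Appendix~\ref{app:approx}]\label{lem:approx}
Fix $d$, $R$, $N'$, a non-integer $\sigma>0$, and $0<\gamma<1$. There are constants $D,\beta,C>0$ such that the following holds for all sufficiently small $\delta$. Let $Z\subset[-R,R]^d$ have at most $N'$ points, and let $\|f\|_{C^\sigma(\R^d)}\le1$. Then there is a polynomial $p$, of degree at most $D$ and with coefficients at most $C\delta^{-\beta}$ in absolute value, such that $|f-p|\le C\delta^{\gamma\sigma}$ within distance $\delta$ of $Z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First fix a bounded class of curves, and let $\|f\|_{C^\sigma(\R^d)}\le1$. Choose $\gamma<1$ with $\gamma^2\sigma\ge s$. Take $D$ and $\beta$ from Lemma~\ref{lem:approx}, applied with $R+1$ and $N'=N^d$. Then fix an integer $k\ge\beta+s$, and put $A=\beta+s$.

For small $h>0$, set $r=kh$ and $\delta=\sqrt d\,r^\gamma\ge r$. Apply Lemma~\ref{lem:confine} to the $d$ coordinate marginals of $\mu$. Discard the points outside $[-R-1,R+1]$, and let $Z$ be the product of the resulting sets. For $|t|\le r$, the $\mu_t$-mass at distance more than $\delta$ from $Z$ is at most $dr^A$.

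Let $p$ be the polynomial from Lemma~\ref{lem:approx}. Splitting the mass into the parts near and far from $Z$ gives
\[
|\pair{\mu_t,f-p}|=O(\delta^{\gamma\sigma})+O(r^{A-\beta})=O(h^s)\qquad(|t|\le r).
\]
The $k$-th derivative of $t\mapsto\pair{\mu_t,p}$ is $O(r^{-\beta})$. Its $k$-th difference with step $h$ is therefore $O(h^{k-\beta})=O(h^s)$. Thus, uniformly over the class and over $f$,
\begin{equation}\label{eq:difference}
\bigl|\Delta_h^k\pair{\mu_\bullet,f}(0)\bigr|\le Ch^s\qquad\text{for all small }h>0.
\end{equation}

Now let $\mu$ be as in the theorem. Choose a smooth, compactly supported map $\kappa:\R^n\to\R^n$ that is the identity on $U$. Put $g(\theta)=\pair{\mu_{\kappa(\theta)},f}$. This function is bounded. It is also continuous, by uniform polynomial approximation of $f$ on a compact set containing the supports.

The curves $t\mapsto\mu_{\kappa(\theta+tv)}$, for $\theta\in\R^n$ and $|v|=1$, form a bounded class. So \eqref{eq:difference} gives $\sup|\Delta_h^kg|\le C|h|^s$ for small $h\in\R^n$. For the remaining $h$, this follows from boundedness of $g$. Now (F4) completes the proof.
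\end{proof}

For $n=1$, we may take $\kappa$ to have values in $[-1,1]$ and to be the identity on $U=(-1/2,1/2)$. The proof then shows that the constant in Theorem~\ref{th:main} is uniform over any bounded class. We use this in Appendix~\ref{app:below}.

For probability distributions, the $1$-Wasserstein distance $W_1(w,w')$ is the supremum of $\pair{w,f}-\pair{w',f}$ over $1$-Lipschitz functions $f$.

\begin{corollary}\label{cor:stable}
Let $\mu$ satisfy the hypotheses of Theorem~\ref{th:main}, and let $U$ be a ball.
\begin{enumerate}
\item For each $0<\alpha<1$, we have $\sup_U|\nabla_\theta\pair{\mu_\theta,f}|\le C_\alpha\|f\|_{C^{1+\alpha}(\R^d)}$.
\item If every $\mu_\theta$ has total mass one, then $W_1(\mu_\theta,\mu_{\theta'})\le C_s|\theta-\theta'|^s$ on $U$ for each $0<s<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, take $1<s<\sigma=1+\alpha$. For the second, take $s<\sigma<1$. We may subtract $f(0)$ from a $1$-Lipschitz function $f$ and multiply by a fixed cutoff equal to one on the supports. The resulting functions are bounded in $C^\sigma(\R^d)$.
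\end{proof}

\subsection{Sharpness}

The first counterexample shows that Corollary~\ref{cor:stable} fails at both endpoints, $\alpha=0$ and $s=1$.

\begin{proposition}\label{pr:two}
There are a moment-smooth family $\mu:\R\to M\R$ of probability distributions with at most two atoms, and a compactly supported $C^1$ function $f$, such that $\partial_t\pair{\mu_t,f}$ is unbounded near $0$. In particular, $\mu$ is not locally Lipschitz in $W_1$.
\end{proposition}

\begin{proof}
For $t\ne0$, put
\[
c=e^{-1/t^2},\qquad b=\sin(t^{-4}),\qquad J_t=\begin{pmatrix}0&c\\c&b\end{pmatrix},
\]
and put $J_0=0$. Let $\mu_t=\mathbf{spec}(J_t,(1,0))$, which is supported in $[-2,2]$. For $l\ge1$, its $l$-th moment $(J_t^l)_{11}$ is a polynomial in $b$ and $c$ divisible by $c$. The moments are therefore $C^\infty$, including at $0$.

With $\Omega=\sqrt{c^2+b^2/4}$, the atoms are $b/2\pm\Omega$, and their weights are $1/2\mp b/(4\Omega)$. Let $f$ be odd, $C^1$ and compactly supported, with $f(x)=x/\log(1/|x|)$ near $0$. At $t=(k\pi)^{-1/4}$ we have $b=0$ and $|b'|=4t^{-5}$. For large $k$, differentiation gives
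\[
\partial_t\pair{\mu_t,f}=\frac{b'}2\Bigl(f'(c)-\frac{f(c)}c\Bigr)=\frac{b'}{2\log^2(1/c)}=\pm\frac2t .\qedhere
\]
\end{proof}

The bound on the number of atoms cannot be dropped either.

\begin{proposition}\label{pr:many}
For every integer $L\ge1$, there are a moment-smooth family $\mu:\R\to M\R$ and a $C^L$ function $f$ such that $\partial_t\pair{\mu_t,f}$ is unbounded near $0$.
\end{proposition}

\begin{proof}
For $m\ge1$, choose a nonzero smooth $a_m\ge0$ supported in $(\frac1{m+1},\frac1m)$, with $C^m$ norm at most $2^{-m}$. Let $0<h_m\le1/m$, to be fixed below, and put $\omega_m=h_m^{-L-1}$. Define
\[
\nu_m=2^{-m}\sum_{i=0}^m(-1)^i\binom mi\delta_{ih_m},\qquad
\mu_t=\sum_ma_m(t)\bigl(|\nu_m|+\sin(\omega_mt)\,\nu_m\bigr).
\]
At most one summand is nonzero at each time, so $\mu_t$ is a FAD on $[0,1]$.

For smooth $f$ and $j\le m$, we have $|\pair{\nu_m,f}|\le h_m^j\sup_{[0,1]}|f^{(j)}|$. Hence, for fixed $k$ and all $m\ge k(L+1)$, the $m$-th summand of $\pair{\mu_t,f}$ has $C^k$ norm $O(2^{-m})$. Thus $\mu$ is moment-smooth.

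The function $f_m(x)=(h_m/\pi)^L\cos(\pi x/h_m)$ has derivatives up to order $L$ bounded by one, and $\pair{\nu_m,f_m}=(h_m/\pi)^L$. If $h_m$ is small enough, there is $t_m$ with $\cos(\omega_mt_m)=1$ and $a_m(t_m)\ge\frac12\max a_m$. At $t_m$,
\[
\partial_t\pair{\mu_t,f_m}\ge\pi^{-L}a_m(t_m)/h_m-1.
\]
Choose $h_m$ so small that this is at least $m$. The uniform boundedness principle on $C^L[0,1]$ now gives a single $f$ whose expectation has unbounded derivative along $(t_m)$.
\end{proof}

In Proposition~\ref{pr:two}, the weights come arbitrarily close to zero. This is unavoidable.

\begin{proposition}[Weights bounded below; see Appendix~\ref{app:below}]\label{pr:below}
Let $\mu$ be moment-smooth, with all nonzero weights at least some $\eta>0$. Then the expectation of every $C^1$ function is $C^1$. If every $\mu_\theta$ has total mass one, then $\mu$ is locally Lipschitz in $W_1$.
\end{proposition}

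\section{Logical relations and correctness}

\subsection{The extended language}

The source language of \citet[Section~3]{SLV26} is first-order. Its types are $0$, $1$, $\real^k$, products, sums and $\mathbf M\tau$. It has built-in real operations, $\mathbf{return}$, $\mathbf{bind}$, $\mathbf{categorical}$ and an expectation handler $\mathbf E$. We take the handler at type $\real$; a handler at $\real^p$ is treated one coordinate at a time.

For each family $\mu$ in a chosen collection satisfying Theorem~\ref{th:rule}, we add a primitive
\[
\mathbf{prim}_\mu:\real^n\to\mathbf M\,\real^d .
\]
The target language receives this primitive and a linear term $\mathbf{Dprim}_\mu(p)(v)$, which denotes $(\nabla\mu)_p(v)$. The transformation receives the clause
\[
\mathsf{CHAD}(\mathbf{prim}_\mu(t))=\mathbf{case}\ \mathsf{CHAD}(t)\ \mathbf{of}\ \pair{p,b}\to
\pair{\mathbf{prim}_\mu(p),\ \lambda v.\,b(\mathbf{Dprim}_\mu(p)(v))}.
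\]

Let $\sem{-}$ be the structure-preserving interpretation of the source language in $\F$ that sends a built-in operation $\varphi$ to $T^*\varphi$ and sends $\mathbf{prim}_\mu$ to $\hat\mu$. The denotation of $\mathsf{CHAD}(t)$ is $\sem t$, since both interpretations preserve the structure and agree on the generators. The function underlying $\sem t$ is the ordinary set-theoretic meaning of $t$.

\subsection{Correctness Theorem}

For $1<\sigma\le\infty$, write $C^{\sigma-}$ for the maps that are $C^s$ for every non-integer $s<\sigma$. Thus $C^{\infty-}=C^\infty$.

\begin{theorem}[Correctness Theorem]\label{th:correct}
Assume one of the following.
\begin{enumerate}
\item $\mathcal D$ is the class of differentiable maps, and each added family satisfies the conditions of Theorem~\ref{th:rule}.
\item $\mathcal D=C^{\sigma-}$ for some $1<\sigma\le\infty$, and each added family is moment-smooth with a locally bounded number of atoms.
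\item $\mathcal D=C^1$, and each added family is moment-smooth with nonzero weights bounded below.
\end{enumerate}
If the built-in operations belong to $\mathcal D$, then every term $x:\real^n\vdash t:\real^m$ denotes a map $\varphi\in\mathcal D$, and $\mathsf{CHAD}(t)$ denotes $T^*\varphi$.
\end{theorem}

\begin{proof}
In each case, $\mathcal D$ contains the smooth maps and is closed under composition and tupling. Moreover,
\begin{equation}\label{eq:closure}
f\in\mathcal D\quad\Longrightarrow\quad f^\mu\in\mathcal D .
\end{equation}
In the first case this is Theorem~\ref{th:rule}. In the other cases, observe that $f^\mu$ is the expectation of $f$ under the family $(a,\theta)\mapsto\delta_a\otimes\mu_\theta$. This family inherits the hypotheses on $\mu$. After multiplying $f$ by a cutoff, apply Theorem~\ref{th:main} or Proposition~\ref{pr:below}.

By induction on the type $\tau$, we define sets $\mathcal R_\tau(k)$ of morphisms $T^*\R^k\to\sem\tau$. We call a morphism between interpreted types \emph{good} if postcomposition with it preserves these sets for every $k$.
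\begin{itemize}
\item $\mathcal R_{\real^m}(k)$ consists of the morphisms $T^*\varphi$ with $\varphi\in\mathcal D$.
\item At products, the definition is componentwise. At $1$ we take the unique morphism, and at $0$ the empty set.
\item At a sum, we take the composites of related morphisms with either injection.
\item A morphism $p$ lies in $\mathcal R_{\mathbf M\tau}(k)$ if
\[
\Ex(g)\circ\pair{\id,p\circ T^*\varphi}\in\mathcal R_\real(j)
\]
for every $j$, every $\varphi:\R^j\to\R^k$ in $\mathcal D$, and every good $g:T^*\R^j\times\sem\tau\to T^*\R$.
\end{itemize}
By the chain rule, these sets are stable under precomposition with $T^*\varphi$ for $\varphi\in\mathcal D$.

We show by induction on typing derivations that every $\sem t$ is good, regarding contexts as products. The cases for variables, let-bindings, products, sums and built-in operations follow directly from the definitions.

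For the monadic cases, write $\Ex_{x\leftarrow m}\,g$ for $\mathbf E(\mathbf{bind}(m;x.\mathbf{return}(g)))$. The following equations hold in $\F$:
\begin{align*}
\Ex_{x\leftarrow\mathbf{return}(u)}\,g&=g[u/x],\\
\Ex_{x\leftarrow\mathbf{categorical}\pair{u_i,\ell_i}_i}\,g&=\textstyle\sum_ie^{\ell_i}\,g[u_i/x],\\
\Ex_{y\leftarrow\mathbf{bind}(m;x.m')}\,g&=\Ex_{x\leftarrow m}\,\Ex_{y\leftarrow m'}\,g .
\end{align*}
The first and third follow from the monad and algebra laws. The second is the weighted-sum factorisation that defines $M^\F$. The first two equations settle $\mathbf{return}$ and $\mathbf{categorical}$. For the handler, use the good test $g(a,x)=x$.

Consider $\mathbf{bind}(m;x.m')$, where $\sem m$ and $\sem{m'}$ are good. By stability under precomposition, it suffices to take $\gamma\in\mathcal R_\Gamma(j)$ and a good test $g$ with parameter in $\R^j$. Form the morphism
\[
g'(a,x)=\Ex_{y\leftarrow m'(\gamma(a),x)}\,g(a,y).
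\]
We claim that $g'$ is good. Let $\pair{T^*\psi,\xi}$ be a related morphism into its domain. Then $p=\sem{m'}\circ\pair{\gamma\circ T^*\psi,\xi}$ is related, and $g\circ(T^*\psi\times\id)$ is good. Therefore
\[
g'\circ\pair{T^*\psi,\xi}=\Ex\bigl(g\circ(T^*\psi\times\id)\bigr)\circ\pair{\id,p}
\]
is related, as claimed. Testing $\sem m\circ\gamma$ against $g'$ and using the third equation settles $\mathbf{bind}$.

It remains to show that $\hat\mu$ is good. Apply a good test $g:T^*\R^j\times T^*\R^d\to T^*\R$ to the pair of projections from $T^*\R^{j+d}$. This shows that $g=T^*f$ for some $f\in\mathcal D$. For $\psi:\R^j\to\R^n$ in $\mathcal D$, correctness of the reverse rule gives
\[
\Ex(g)\circ\pair{\id,\hat\mu\circ T^*\psi}=T^*\bigl(f^\mu\circ\pair{\id,\psi}\bigr).
\]
This morphism is related by \eqref{eq:closure}.

Finally, apply the good morphism $\sem t$ to the identity in $\mathcal R_{\real^n}(n)$. We obtain $\sem t=T^*\varphi$ with $\varphi\in\mathcal D$.
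\end{proof}

The hypothesis on the families in the first case is necessary if arbitrary differentiable built-in operations are allowed. Indeed, the program $\Ex_{x\leftarrow\mathbf{prim}_\mu(\theta)}f(x)$ denotes $\pair{\mu_\theta,f}$.

The second case applies to operations with locally Lipschitz derivatives, such as the Huber loss or the squared rectifier. For programs built from these and the stated primitives, the computed gradient is locally H\"older of every exponent below one. By Proposition~\ref{pr:two}, the second case is false with $C^1$ in place of $C^{\sigma-}$.

\section{Returning to the example}
\label{sec:return}

Both primitives of Section~\ref{sec:example} are moment-smooth and have at most $N$ atoms. The first two cases of Theorem~\ref{th:correct} therefore apply to them. The third applies to $\mathbf{eig}$, whose weights are positive integers.

We identify cotangents to symmetric matrices with symmetric matrices, using the trace pairing. Since $\nabla_A\operatorname{tr}p(A)=p'(A)$, equation \eqref{eq:rule} gives
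\[
(\nabla\mathbf{eig})_A\bigl((v_\lambda,s_\lambda)_\lambda\bigr)=\sum_\lambda\frac{v_\lambda}{m_\lambda}\,\Pi_\lambda .
\]
This rule is defined at every matrix and requires no choice of eigenbasis. For $\mathbf{spec}$, the rule is ordinary backpropagation through $u^{\mathsf T}p(A)u$. Here $p$ is the Hermite interpolant of degree less than $2N$ specified in \eqref{eq:rule}, and its coefficients are held constant.

Now take $A(\theta)$ from \eqref{eq:cone} and a differentiable $f$. The program
\[
\mathbf E\bigl(\mathbf{bind}(\mathbf{eig}(A(\theta));\,x.\,\mathbf{return}(f(x)))\bigr)
\]
denotes $f(|\theta|)+f(-|\theta|)$. For $\theta\ne0$, the transformed program returns the gradient
\[
\bigl(f'(|\theta|)-f'(-|\theta|)\bigr)\,\theta/|\theta| .
\]
At $\theta=0$, the distribution is $2\delta_0$, and \eqref{eq:Ex} supplies the cotangent $(2f'(0),2f(0))$. The rule for $\mathbf{eig}$ sends this to $f'(0)$ times the identity matrix. The transposed derivative of $A(\theta)$ then sends that matrix to $0$, which is the correct gradient.

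\section{Related work}

The lifted monad and the base language are due to \citet{SLV26}. Their generic theorem treats operations with finite discrete outputs, and their logical relation for probability is generated by presentations. The primitives studied here have outputs in $\R^d$ and need not have differentiable presentations. Our relation is a Kripke form of $\top\top$-lifting \citep{Ka05}; the new input is the analysis showing that these primitives satisfy it.

Differentiating programs through their expectations is the approach of ADEV \citep{LHSM23}. \citet{KNS26} work with distributional derivatives of parameterised measures. \citet{Sa26} develops a Wasserstein--Fisher--Rao calculus with components for both positions and weights. The use of positivity in \eqref{eq:fermat} is the idea behind the positive maximum principle \citep{Co66}.

For symmetric matrices, the individual derivative formulas in Section~\ref{sec:return} are classical \citep{DK65,Le96}. So is the preservation of smoothness by symmetric functions of eigenvalues \citep{Ba84,Sy85,Si00}. Theorem~\ref{th:main} does not assume that a smooth matrix family underlies the distribution. The matrices in Proposition~\ref{pr:two}, for example, are discontinuous at $0$. The endpoint failure resembles the gap between Lipschitz and operator Lipschitz functions \citep{Pe85}, although that gap requires matrices of unbounded size.

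The closest analytic result is the theorem of \citet{Br79}; see \citet{Wa86} and \citet{PR15} for other proofs, and \citet{PR23} for a survey. It covers $N$ real atoms of unit weight, where the moments determine the coefficients of a hyperbolic polynomial by Newton's identities. With variable weights, those coefficients are quotients by a Hankel determinant that may vanish. Lemma~\ref{lem:confine} overcomes this difficulty and then uses Bronshtein's theorem.

In the proof of that lemma, $D_j$ is the Hankel determinant and $\bar P_t$ is Heine's formula for an orthogonal polynomial \citep[Section~2.2]{Sz75}. Step~2 is a quantitative form of the integrality argument behind the lemma of \citet{Fa06} on rational power series.

For weighted atoms, the closest estimates come from mixture models \citep{HK18,WY20}. Two probability distributions on $[-1,1]$ with at most $N$ atoms, whose first $2N-1$ moments differ by at most $\delta$, are at $W_1$ distance $O(N\delta^{1/(2N-1)})$ \citep{WY20}. That estimate compares two distributions in isolation. Corollary~\ref{cor:stable} obtains an exponent independent of $N$ by using smoothness of all moments along a two-sided family. Our proof gives no explicit constants, and we do not determine how many derivatives of how many moments suffice for a given exponent.

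\appendix

\section{Polynomial approximation near finitely many points}
\label{app:approx}

We prove Lemma~\ref{lem:approx}. If $Z$ is empty, take $p=0$. Otherwise put $\lambda=\delta^{-(1-\gamma)/N'}$, and assume that $\delta$ is small enough that $\lambda\ge2$.

Start with $Y=Z$ and $\varrho=\delta$. While two points of $Y$ are at distance at most $\lambda\varrho/2$, delete one of them and replace $\varrho$ by $\lambda\varrho$. The union of the closed balls $B_y$ of radius $\varrho$ about the points $y\in Y$ never shrinks. The process stops with $\delta\le\varrho\le\delta^\gamma$. The balls then cover the $\delta$-neighbourhood of $Z$, and their centres are more than $\lambda\varrho/2$ apart.

Fix $y\in Y$, and list the other points $y_1,y_2,\dots$ in order of nondecreasing distance from $y$. Define the polynomial
\[
\ell_y(x)=\prod_i\Bigl(\frac{|x-y_i|}{|y-y_i|}\Bigr)^{2m_i}.
\]
Here the positive integers $m_i$ are chosen successively, depending only on $\gamma$ and $N'$, so that
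\[
\lambda^{-2m_i}\,\delta^{-2(m_1+\dots+m_{i-1})}\le\lambda^{-1}.
\]

On $B_y$, every ratio in the product is $1+O(\lambda^{-1})$. On $B_{y_i}$, the $i$-th ratio is at most $2/\lambda$, the later ratios are at most $3$, and the earlier ratios are $O(\delta^{-1})$. Hence $\ell_y=1+O(\lambda^{-1})$ on $B_y$, and $\ell_y=O(\lambda^{-1})$ on the other balls.

Fix an integer $k$ with $\lambda^{-k}\le\delta^\sigma$, and put $\chi(u)=1-(1-u^k)^k$. Then $\chi(\ell_y)=1+O(\delta^\sigma)$ on $B_y$, and $\chi(\ell_y)=O(\delta^\sigma)$ on the other balls. Let $T_yf$ be the Taylor polynomial of $f$ at $y$ of degree $\lfloor\sigma\rfloor$, and set
\[
p=\sum_{y\in Y}\chi(\ell_y)\,T_yf .
\]
On each $B_y$ we have $|f-p|=O(\varrho^\sigma+\delta^\sigma)=O(\delta^{\gamma\sigma})$. The degree of $p$ is bounded independently of $\delta$, $Z$ and $f$. All denominators $|y-y_i|$ are at least $\delta$, so the coefficients are $O(\delta^{-\beta})$ for a fixed $\beta$. \qed

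\section{Weights bounded below}
\label{app:below}

We prove Proposition~\ref{pr:below}. The argument follows the pattern of rescaling and splitting in \citet{PR15}. Theorem~\ref{th:main} supplies the splitting step.

The number of atoms is locally bounded, since the total mass is. Put $\|f\|=|f(0)|+\sup|\nabla f|$. We show that every bounded class with nonzero weights at least $\eta$ has a constant $C$ such that
\begin{equation}\label{eq:endpoint}
\bigl|\partial_t\pair{\mu_t,f}\big|_{t=0}\bigr|\le C\|f\|\qquad\text{for all smooth }f .
\end{equation}
Applied along lines in $\R^n$, this bounds the gradient of the expectation locally uniformly. Both claims then follow by cutting off and mollifying the test function.

We use induction on a bound for the number of atoms of $\mu_0$, for all bounded classes at once. If there is at most one atom, \eqref{eq:remainder} allows us to replace $f$ by an affine function, and \eqref{eq:endpoint} follows.

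Otherwise, choose $z\in\supp\mu_0$ and put
\[
\delta=\frac{\operatorname{diam}(\supp\mu_0)}{2R\sqrt d}\in(0,1].
\]
The function $g(t)=\pair{\mu_t,|x-z|^2}$ is nonnegative and has bounded second derivative. Hence
\[
g(t)\le g(t)+g(-t)\le2g(0)+Ct^2=O(\delta^2+t^2).
\]
Because the weights are at least $\eta$, all atoms lie within $O(\delta)$ of $z$ for $|t|\le\delta$.

For $|u|\le1$, let $\nu_u$ be the image of $\mu_{\delta u}$ under $x\mapsto(x-z)/\delta$. The supports and the moments of $\nu$ are uniformly bounded. For $j\ge l$, the $j$-th derivative of a moment of degree $l$ is $O(\delta^{j-l})=O(1)$. The remaining derivatives are bounded by (F1). Thus the curves $\nu$ form a bounded class.

The function $\tilde f(x)=(f(z+\delta x)-f(z))/\delta$ satisfies $\|\tilde f\|\le\|f\|$. At time zero,
\[
\partial_t\pair{\mu_t,f}=f(z)\,\partial_t\pair{\mu_t,1}+\partial_u\pair{\nu_u,\tilde f}.
\]
It therefore suffices to prove \eqref{eq:endpoint} for $\nu$.

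The support of $\nu_0$ has diameter at least $2$ and at most $N$ points. It splits into nonempty sets $Z_1$ and $Z_2$ at distance at least $1/N$. For $Q(x)=\prod_{y\in\supp\nu_0}|x-y|^2$, we have $\pair{\nu_u,Q}=O(|u|)$. Using the lower bound on the weights again, we find a uniform $0<u_0<1/2$ such that, for $|u|\le u_0$, every atom of $\nu_u$ is within $1/(4N)$ of $Z_1\cup Z_2$.

Choose smooth cutoffs $\chi_1,\chi_2\ge0$ with uniformly bounded supports and derivatives. We require $\chi_i$ to equal one within $1/(4N)$ of $Z_i$, and to vanish within $1/(4N)$ of the other set. Apply the uniform version of Theorem~\ref{th:main} to the test functions $\chi_ix^\alpha$. It shows that the curves $u\mapsto\chi_i\nu_{u_0u}$ form a bounded class.

These two curves sum to $\nu_{u_0u}$. Each has nonzero weights at least $\eta$, and each has fewer atoms at time zero than $\mu$. The induction hypothesis gives \eqref{eq:endpoint}. \qed

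\end{document}
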